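# Sharp iteration bounds for Newton methods on regular second-order cone constrained variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Newton steps are needed to reach accuracy $\varepsilon$ when the regularity constants of a second-order cone constrained variational inequality are bounded but its solution may be arbitrarily close to degenerate. For the Fischer–Burmeister method with Armijo line search on a cone of rank $r$, the worst case has leading term $r\log_2\log_2(1/\varepsilon)$ for affine data and $(r+1)\log_2\log_2(1/\varepsilon)$ for nonlinear data. For well-conditioned affine problems over $p$ second-order cones of sufficiently large dimension, the best deterministic method that accesses the data through linear systems of Newton type needs $p\log_2(1+p^{-1}\log_2(1/\varepsilon))+O(p)$ systems. A modified Newton method attains this number. For fixed $p$, the Fischer–Burmeister method needs asymptotically twice as many steps.

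**Keywords:** Second-order cone; Variational inequality; Fischer–Burmeister function; Strict complementarity; Newton method; Lower complexity bound

## 1. Introduction

The Fischer–Burmeister (FB) function turns complementarity conditions into semismooth equations, which can be solved by Newton's method with a line search, see [1,2]. Sun and Zhang [3] applied this method to the second-order cone constrained variational inequality (SOCCVI) problem: find $x\in X$ such that
$$\langle F(x),y-x\rangle\ge0\quad\forall y\in X,\qquad X=\{x\in\mathbb R^n: h(x)=0,\ -g(x)\in\mathcal K\}.\tag{1.1}$$
Here $\mathcal K=\mathcal K^{m_1}\times\dots\times\mathcal K^{m_p}\subset\mathbb R^m$ and $\mathcal K^d=\{(x_0;\bar x)\in\mathbb R\times\mathbb R^{d-1}:x_0\ge\|\bar x\|\}$. They obtained superlinear convergence under linear independence, a definiteness condition and strict complementarity. For second-order cone programs, nonsingularity and fast local convergence are now known without the last assumption, see [4,5].

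These results treat one problem at a time. The region of quadratic convergence can shrink as the solution approaches a degenerate one, even if all regularity constants stay bounded. The recent complexity and semilocal results in [6,7] also involve thresholds or moduli that depend on the individual problem, while path-following bounds such as [8] are linear in $\log(1/\varepsilon)$. Doubly logarithmic bounds are known for a single ball constraint [9] and for linear programming, where Monteiro and Tsuchiya [10] obtained a term of order $n^2\log\log(1/\varepsilon)$.

In this paper we ask exactly how many Newton steps a near failure of strict complementarity can cost, and whether another reformulation could avoid that cost. Let $r=\sum_j\min\{m_j,2\}$ be the rank of $\mathcal K$, and let $\hat p$ be the number of blocks with $m_j\ge3$. For $0<\varepsilon\le1/2$ put
$$D=\log_2(1/\varepsilon),\qquad \Lambda_\nu(D)=\nu\log_2(1+D/\nu),\qquad\Lambda_0(D)=0 .$$
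Let $\iota=0$ if $F,g,h$ are affine and $\iota=1$ otherwise. The upper bounds below hold under quantitative versions of the first two assumptions of [3]. They are local in general, and global when the constraints are affine and the assumptions hold uniformly.

1. The method of [3] needs $\Lambda_{r+\iota}(D)+O(r)$ iterations in the worst case, on every cone $\mathcal K$ (Theorems 4.1 and 6.1).
2. If a natural residual step is tried first, $\Lambda_{\hat p+\iota}(D)+O(r)$ linear systems suffice (Theorem 4.1).
3. For affine data and blocks of dimension at least $4\Lambda_p(D)$, every deterministic method in the linear-system model of Section 5 needs $\Lambda_p(D)-O(p)$ systems (Theorem 5.1 and Corollary 5.1).

The implied constants depend on neither the dimensions nor the margin of strict complementarity. Although one Newton system treats all blocks simultaneously, the costs of the blocks therefore add up. Each large block costs $\log_2D$ steps, and the FB operator pays this twice.

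Several ideas come from earlier work. Counting the scales of a solution goes back to Vavasis and Ye [11], see also [10]. Natural residual steps were combined with the FB merit function for the orthant in [12]. The lower bound uses a resisting oracle in the manner of Nemirovsky [13], and its scalar part is related to the interpolation argument of Brent, Winograd and Wolfe [14]. To our knowledge, the sharp constants and the additive lower bound are new.

All norms are Euclidean or spectral. We write $J$ for the Jacobian and $\partial$ for Clarke's generalized Jacobian. The letter $C$ denotes positive constants that may change from line to line.

## 2. Preliminaries

On one block, the Jordan product is $x\cdot y=(x^Ty;\,x_0\bar y+y_0\bar x)=L_xy$. Every $x$ has a spectral factorization $x=\rho_1c_1+\rho_2c_2$ with spectral values $x_0\pm\|\bar x\|$ and spectral vectors $\frac12(1;\pm v)$, where $\|v\|=1$. A block of dimension one has the single spectral value $x$. Square roots and absolute values are taken on the spectral values. These values are $\sqrt2$-Lipschitz functions of $x$, the smaller one is the least eigenvalue of $L_x$, and $\|x^2\|\le\sqrt2\|x\|^2$; see [15].

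All operations act blockwise on $\mathbb R^m$. We use the FB operator and twice the natural residual,
$$\phi_{FB}(x,y)=x+y-\sqrt{x^2+y^2},\qquad \phi_{NR}(x,y)=x+y-|x-y| .$$
Each vanishes exactly when $\mathcal K\ni x\perp y\in\mathcal K$. We need two known facts.

* Both operators are Lipschitz and strongly semismooth [16,17]. In particular, for fixed $\bar u$ we have $\phi(u)-\phi(\bar u)-V(u-\bar u)=O(\|u-\bar u\|^2)$ as $u\to\bar u$, for $V\in\partial\phi(u)$.
* The function $\psi=\frac12\|\phi_{FB}\|^2$ is continuously differentiable with a globally Lipschitz gradient [18].

For a subspace $U\subset\mathbb R^{d-1}$, the set $\mathbb R\times U$ is a subalgebra, isometrically isomorphic to the algebra of $\mathcal K^{1+\dim U}$. This observation will make the constants independent of the dimension.

**Lemma 2.1.** *Let $\phi$ be $\phi_{FB}$ or $\phi_{NR}$, and let $V\in\partial\phi(u)$.*

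*(a) $\|V\|\le3$ and $Vu=\phi(u)$.*

*(b) If $f=V(a,b)$ or $f=\phi(u+(a,b))-\phi(u)$, then $\langle a,b\rangle\le\|a+b\|\,\|f\|$.*

*(c) The Lipschitz constant of $\nabla\psi$ is bounded by an absolute constant. If $\phi=\phi_{FB}$, then $\nabla\psi(u)=V^T\phi(u)$.*

**Proof.** We first check that $w=\sqrt{x^2+y^2}$ is a nonexpansive function of $(x,y)$; compare [15]. Consider one block and suppose that $w$ is interior to the cone, which holds almost everywhere. Put $A=x_0^2+y_0^2$ and $B=\|\bar x\|^2+\|\bar y\|^2$. Then
$$w_0^2+\|\bar w\|^2=A+B,\qquad w_0\bar w=x_0\bar x+y_0\bar y .$$
The pair $(w_0^2,\|\bar w\|^2)$ has the same sum as $(A,B)$ and no larger product, so its larger member $w_0^2$ is at least $A$. By the Cauchy–Schwarz inequality, $Q=\bar x\bar x^T+\bar y\bar y^T-\bar w\bar w^T$ is then positive semidefinite. Direct multiplication gives
$$L_w^2-L_x^2-L_y^2=\operatorname{diag}\big(0,\ (\operatorname{tr}Q)I-Q\big)\succeq0 .$$
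Hence $Jw=L_w^{-1}[L_x\ \ L_y]$ has norm at most one, as required. Taking $y=0$ shows that $|\cdot|$ is also nonexpansive.

This gives $\|V\|\le3$. Euler's identity $Vu=\phi(u)$ holds at points of differentiability and passes to limits and convex combinations. So does the formula for $\nabla\psi$.

For (b), write $f=a+b-\omega$ and assume $\langle a,b\rangle>0$. For both operators $\|\omega\|^2\le\|a\|^2+\|b\|^2$, and therefore
$$2\langle a,b\rangle\le\|a+b\|^2-\|\omega\|^2\le2\langle a+b,f\rangle .$$

Finally, the four vectors in two pairs $u,u'$ of one block lie in a subalgebra $\mathbb R\times U$ with $\dim U\le4$. Since $\psi$ is invariant under reflection in $U$, its gradients at $u$ and $u'$ are those of its restriction. Thus only the Lipschitz constants in dimensions at most five matter. □

For $\nu\ge1$ and $c\ge1$ we will use the elementary inequalities
$$\Lambda_\nu(D)\ge\min\{\nu,D\},\qquad \Lambda_\nu(D/c)\ge\max\{\Lambda_\nu(D)/c,\ \Lambda_\nu(D)-\nu\log_2c\}.\tag{2.1}$$
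A partition $n=n_1+\dots+n_\nu$ into nonnegative integers is *balanced* if $n_1\ge\dots\ge n_\nu\ge n_1-1$. In that case
$$\sum_i(2^{n_i}-1)\le\tfrac32\,\nu\,(2^{n/\nu}-1).\tag{2.2}$$
Indeed, let $n/\nu=s+f$ with $s$ an integer and $0\le f<1$. The left side equals $\nu(2^s-1+2^sf)$, and $f\le\frac32(2^f-1)$.

## 3. Equation reformulations and uniform estimates

Let $z=(x,\mu,\lambda)$ and $L(z)=F(x)+Jh(x)^T\mu+Jg(x)^T\lambda$. Put
$$E(z)=(L(z);-h(x)),\qquad u(z)=(-g(x),\lambda),\qquad \Xi=(E,u),$$
and assume that $\Xi$ is continuously differentiable. The KKT triples of (1.1) are the zeros of $\Phi=(E;\phi\circ u)$. We write $\Phi_{FB}$ or $\Phi_{NR}$ according to the operator.

Let $\mathcal J(z)$ be the set of matrices $H$ such that, for every $d$,
$$Hd=(JE(z)d;\ VJu(z)d)\quad\text{for some }V\in\partial\phi(u(z)).$$
It contains $\partial\Phi(z)$ by the chain rule [19, Section 2.6]. By Lemma 2.1(c), the merit function $\theta=\frac12\|\Phi_{FB}\|^2$ satisfies $\nabla\theta(z)=H^T\Phi_{FB}(z)$ for every $H\in\mathcal J_{FB}(z)$.

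**Definition 3.1.** Let $z^*$ be a KKT triple and $\beta\ge1$. Given $z^0$, let $\mathcal B$ be the closed ball about $z^*$ of radius $4\beta^3\|\Phi_{FB}(z^0)\|$. The starting point $z^0$ is *$\beta$-regular* if $z^0\in\mathcal B$, $\|\Phi_{FB}(z^0)\|\le\beta$, and the following hold on $\mathcal B$:

(A1) $\|J\Xi\|\le\beta$, and $J\Xi$ is $\beta$-Lipschitz;

(A2) $\|z-z^*\|\le\beta\|\Phi_{FB}(z)\|$;

(A3) every $H\in\mathcal J_{FB}(z)\cup\mathcal J_{NR}(z)$ is nonsingular, with $\|H^{-1}\|\le\beta$.

These conditions follow from assumptions (a) and (b) of [3, Theorem 3.1].

**Proposition 3.1.** *Let $z^*$ be a KKT triple and $\alpha\ge1$. Suppose that (A1) holds with constant $\alpha$ on the unit ball about $z^*$, and that*

*(a) $\|Jh(x^*)^T\mu+Jg(x^*)^T\lambda\|\ge\|(\mu,\lambda)\|/\alpha$ for all $\mu,\lambda$;*

*(b) $\langle d,J_xL(z^*)d\rangle\ge\|d\|^2/\alpha$ for all $d\in\ker Jh(x^*)$.*

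*Then there are $\beta,\delta>0$, depending only on $\alpha$, such that every $z^0$ within distance $\delta$ of $z^*$ is $\beta$-regular.*

*If moreover $g,h$ are affine, and (A1) and (b) hold everywhere with constant $\alpha$, then (A1)–(A3) hold everywhere. In that case every $z^0$ is $\max\{\beta,\|\Phi_{FB}(z^0)\|\}$-regular.*

**Proof.** Here $C$ depends only on $\alpha$. Let $d=(d_x,d_\mu,d_\lambda)$, $\varrho=JE(z^*)d$, $(a,b)=Ju(z^*)d$ and $Q=J_xL(z^*)$. Then
$$\langle d_x,Qd_x\rangle=\langle(d_x,d_\mu),\varrho\rangle+\langle a,b\rangle .$$
By (a), the distance from $d_x$ to $\ker Jh(x^*)$ is at most $\alpha\|\varrho\|$. So (b) gives $\|d_x\|^2\le\alpha\langle d_x,Qd_x\rangle+C\|\varrho\|\|d\|$. Also by (a), $\|(d_\mu,d_\lambda)\|\le\alpha\|\varrho\|+\alpha^2\|d_x\|$. Together these yield
$$\|d\|^2\le C\big(\|\varrho\|\|d\|+\max\{\langle a,b\rangle,0\}\big).\tag{3.1}$$

For a sufficiently small $\delta_0=\delta_0(\alpha)$, inequality (3.1) survives, with $C$ doubled, any change of $(\varrho,a,b)$ of norm at most $\alpha\delta_0\|d\|$. If $\|z-z^*\|\le\delta_0$, it therefore holds for $(\varrho,a,b)=J\Xi(z)d$. It also holds for $d=z-z^*$ and $(\varrho,a,b)=\Xi(z)-\Xi(z^*)$.

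Lemma 2.1(b) turns (3.1) into $\|d\|\le C\|(\varrho;f)\|$. This is (A3) in the first case and (A2) in the second. Since $\|\Phi_{FB}(z^0)\|\le3\alpha\delta$, a small $\delta$ makes the radius of $\mathcal B$ at most $\delta_0$.

For the last statement no perturbation is needed. Derive (3.1) with $Q=JF(x)$, or with the average of $JF$ over $[x^*,x]$. □

Next we make the dependence of strong semismoothness on the solution explicit. Let $u^*=(x^*,y^*)$ be a complementary pair, and let $s_1,\dots,s_r\ge0$ be the spectral values of $x^*+y^*$. For $\phi_{FB}$ we call all $r$ values *marked*. For $\phi_{NR}$ we mark only the larger value of each block of dimension at least three, so that $\hat p$ values are marked.

**Proposition 3.2.** *Let $t=\|u-u^*\|$ and $\vartheta\ge8t$. Let $s_+$ be the smallest marked value exceeding $\vartheta$, with $s_+=\infty$ if there is none. For every $V\in\partial\phi(u)$,*
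$$\|\phi(u)-V(u-u^*)\|\le C\Big(\sum_{s_i\le\vartheta}s_i+\frac{t^2}{s_+}\Big),\tag{3.2}$$
*where $C$ is an absolute constant.*

**Proof.** By Lemma 2.1(a), the left side equals $\|Vu^*\|$. Since $V$ is block diagonal and $t^2$ is additive over blocks, it suffices to treat one block. Let $s_1\ge s_2$ be its values, with $s_2=s_1$ in dimension one.

*Case 1: $s_1\le\vartheta$.* Here $\|Vu^*\|\le3\|u^*\|\le3s_1$.

*Case 2: $s_2>\vartheta$.* For $\phi_{FB}$, put $w=\sqrt{x^2+y^2}$ and $w^*=x^*+y^*$. As $\|w-w^*\|\le t$, we have $L_w\succeq\frac12s_2I$, and $\phi_{FB}$ is differentiable at $u$. Expanding the squares gives
$$2L_wVu^*=2(w\cdot w^*-x\cdot x^*-y\cdot y^*)=(x-x^*)^2+(y-y^*)^2-(w-w^*)^2 .$$
Hence $\|Vu^*\|\le Ct^2/s_2$.

For $\phi_{NR}$, the spectral values of $\zeta=x-y$ move by at most $2t$ along $[u^*,u]$, so they keep their signs. If the signs agree, or if the dimension is at most two, then $\phi_{NR}$ is linear near this segment and the error is zero. Otherwise
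$$|\zeta|=\big(\|\bar\zeta\|;\ \zeta_0\bar\zeta/\|\bar\zeta\|\big)\tag{3.3}$$
along the segment, where $|\zeta_0|<\|\bar\zeta\|$ and $\|\bar\zeta\|\ge s_1/4$. The second derivative of (3.3) is bounded there by $C/s_1$, so the error is at most $Ct^2/s_1$.

*Case 3: $s_1>\vartheta\ge s_2$.* The spectral factorization of $x^*-y^*$ gives $u^*=u^1+u^2$, where $u^i$ is $(s_ic_i,0)$ or $(0,s_ic_i)$. Clearly $\|Vu^2\|\le3s_2$. In dimension two, $\phi_{NR}$ acts on the two spectral coordinates separately, and the sign argument of Case 2 gives $Vu^1=0$.

In the remaining cases $s_1$ is marked. Strong semismoothness at $\bar u=u^1/s_1$, together with $\|V'\|\le3$, gives
$$\|V'\bar u\|\le C\|u'-\bar u\|^2\qquad\text{for all }u'\text{ and all }V'\in\partial\phi(u').$$
This constant is absolute. It suffices to check the inequality at points of differentiability, where $V'\bar u$ is a directional derivative computed in a subalgebra of dimension at most four. In each such dimension, $\bar u$ is unique up to an isometric automorphism and the exchange of $x$ and $y$. By homogeneity,
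$$\|Vu^1\|\le C\|u-u^1\|^2/s_1\le C(t+s_2)^2/s_1\le C(t^2/s_1+s_2).$$
This proves (3.2). □

## 4. Two modified Newton methods

The first algorithm is that of [3], with any $H^k\in\mathcal J_{FB}(z^k)$ allowed and with the parameter range used there for superlinear convergence.

**Algorithm 4.1.** Choose $z^0$, $\sigma>0$, $\rho>2$ and $\gamma\in(0,1/2)$. For $k=0,1,\dots$:

*Step 1.* Stop if $\nabla\theta(z^k)=0$.

*Step 2.* Choose $H^k\in\mathcal J_{FB}(z^k)$ and solve $H^kd^k=-\Phi_{FB}(z^k)$. If there is no solution, or if
$$\nabla\theta(z^k)^Td^k\le-\sigma\|d^k\|^\rho\tag{4.1}$$
fails, put $d^k=-\nabla\theta(z^k)$.

*Step 3.* Put $z^{k+1}=z^k+\tau d^k$, where $\tau$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\theta(z^k+\tau d^k)\le\theta(z^k)+\gamma\tau\nabla\theta(z^k)^Td^k$.

**Algorithm 4.2.** Use the same parameters and stopping test. At $z^k$, choose $H\in\mathcal J_{NR}(z^k)$ and solve $Hd=-\Phi_{NR}(z^k)$. If $\|\Phi_{FB}(z^k+d)\|\le\frac12\|\Phi_{FB}(z^k)\|$, put $z^{k+1}=z^k+d$. Otherwise reject $d$ and perform Steps 2 and 3 of Algorithm 4.1.

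A sequence that stops is continued as a constant sequence. The following lemma does the counting.

**Lemma 4.1.** *Let $(a_i)$ be a list of at most $r$ real numbers, and let $\mathcal M$ be a set of at most $\nu\le r+1$ real numbers. Let $C_0\ge1$, $D\ge1$ and $0\le\ell_0<\dots<\ell_N\le D$. Put*
$$\delta_k=\inf\{\ell_k-a: a\in\mathcal M,\ a<\ell_k\},\qquad W_k=C_0\Big(\sum_{a_i\ge\ell_k}2^{\ell_k-a_i}+2^{-\delta_k}\Big).$$
*Suppose that $\ell_{k+1}-\ell_k\ge1/C_0$ and $2^{\ell_k-\ell_{k+1}}\le W_k$ for all $k<N$. Then*
$$N\le\Lambda_\nu(D)+C\min\{r,D\},$$
*and $W_k>1/2$ for at most $C\min\{r,D\}$ indices $k<N$. The constant $C$ depends only on $C_0$.*

**Proof.** Since $N\le C_0D$, it suffices to prove the bounds with $r$ in place of $\min\{r,D\}$.

Call $k<N$ *exceptional* if $\sum_{a_i\ge\ell_k}2^{\ell_{k+1}-a_i}\ge1/(2C_0)$. At most $r$ of the intervals $[\ell_k,\ell_{k+1})$ contain some $a_i$. Across every other exceptional interval, the nondecreasing function
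$$\ell\mapsto\sum_i\min\{1,2^{\ell-a_i}\}\in[0,r]$$
increases by at least $(1-2^{-1/C_0})/(2C_0)$. Hence there are at most $Cr$ exceptional indices.

For any other index, $W_k\le\frac12W_k+C_02^{-\delta_k}$. With $c=\log_2(2C_0)$ this gives
$$2^{\ell_k-\ell_{k+1}}\le W_k\le2^{c-\delta_k},\tag{4.2}$$
and in particular $\delta_k<\infty$.

Group all indices with $\delta_k<\infty$ according to the nearest point of $\mathcal M$ below $\ell_k$. There are at most $\nu$ groups, each consisting of consecutive indices. In a group with first index $k'$, put $y_k=\ell_k-\ell_{k'}\le\delta_k$, and let $Y$ be the largest $y_k$. At most $C$ indices of the group have $y_k<c+1$.

At each nonexceptional index with $y_k\ge c+1$, (4.2) shows that $W_k\le1/2$ and that the step at least doubles $y_k-c$. The group has at most $1+\log_2(1+Y)$ such indices. The numbers $Y$ of the different groups sum to at most $D$, so concavity gives $\sum\log_2(1+Y)\le\Lambda_\nu(D)$. □

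**Theorem 4.1.** *Let $z^0$ be $\beta$-regular. Put $\nu=r+\iota$ for Algorithm 4.1 and $\nu=\hat p+\iota$ for Algorithm 4.2. Then*
$$\|z^k-z^*\|\le\varepsilon\qquad\text{for all }k\ge\Lambda_\nu(D)+C\min\{r,D\}.$$
*Algorithm 4.2 rejects at most $C\min\{r,D\}$ trial steps before it reaches this accuracy. The constant $C$ depends only on $\beta,\sigma,\rho,\gamma$.*

**Proof.** Put $R_k=\|\Phi_{FB}(z^k)\|$. Suppose that $z^k\in\mathcal B$ and $0<R_k\le R_0$. Both directions in Step 2 satisfy
$$\|d^k\|\le3\beta R_k,\qquad\nabla\theta(z^k)^Td^k\le-R_k^2/\beta^2 ,\tag{4.3}$$
and the trial step of Algorithm 4.2 has length at most $3\beta^3R_k$. By (A2) and induction, all iterates and trial points lie in $\mathcal B$.

By (A1) and Lemma 2.1(c), $\nabla\theta$ is $C$-Lipschitz on $\mathcal B$. Thus (4.3) bounds the Armijo step sizes below by $1/C$, and both algorithms satisfy
$$R_{k+1}\le(1-1/C)R_k.\tag{4.4}$$
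The FB Newton direction has $\nabla\theta(z^k)^Td^k=-R_k^2$ and $\|d^k\|\le\beta R_k$. So (4.1) holds whenever
$$\sigma\beta^\rho R_k^{\rho-2}\le1,\tag{4.5}$$
which is true for all $k\ge k_0$, with $k_0\le C$.

Let $z^+$ be the full Newton point at $z^k$, formed with $\Phi_{FB}$ in Algorithm 4.1 and with $\Phi_{NR}$ in Algorithm 4.2. Put $R^+=\|\Phi_{FB}(z^+)\|$. For $k\ge k_0$, the point $z^+$ is accepted if $R^+/R_k$ is at most $\sqrt{1-2\gamma}$ or $1/2$, respectively. Whether or not it is accepted, it follows that
$$R_{k+1}\le CR^+.\tag{4.6}$$

We have $R^+\le3\beta\|z^+-z^*\|\le3\beta^2\|\Phi(z^k)-H(z^k-z^*)\|$. Apply Taylor's formula to $\Xi$, and apply Proposition 3.2 with $u^*=u(z^*)$ and $\vartheta=8\beta^2R_k$. This gives
$$R^+\le C\Big(\sum_{s_i\le\vartheta}s_i+\frac{R_k^2}{s_+}+\iota R_k^2\Big).\tag{4.7}$$

Put $\ell_k=\log_2(R_0/R_k)$, and put $a_i=\log_2(8\beta^2R_0/s_i)$ for each $s_i>0$. Let $\mathcal M$ consist of the $a_i$ with $s_i$ marked, together with $-1$ if $\iota=1$. Then $|\mathcal M|\le\nu$ and $s_i/\vartheta=2^{\ell_k-a_i}$. For a large enough $C_0$, (4.6) and (4.7) bound both $R^+/R_k$ and $R_{k+1}/R_k$ by $W_k$, and (4.4) gives $\ell_{k+1}-\ell_k\ge1/C_0$.

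Apply Lemma 4.1 to the iterates with $k\ge k_0$ and $R_k>\varepsilon/\beta$. They satisfy $\ell_k\le D+2\log_2\beta$, and the extra term changes the bound by at most a constant. Once $R_k\le\varepsilon/\beta$, (A2) gives the required accuracy. Finally, a rejected trial step has $W_k>1/2$. □

## 5. A lower bound for methods based on linear systems

Let $\mathcal P$ be the class of problems (1.1) with
$$X=\mathcal K,\qquad g(x)=-x,\qquad F(x)=Mx+q,\qquad\|M-I\|\le\tfrac12,\qquad\|q\|\le1 .$$
A method knows $\mathcal K$ and learns about $(M,q)$ through *solves*. In one solve it chooses $c\in\mathbb R^m$ and $A,B\in\mathbb R^{m\times m}$ such that
$$Aa+Bb=0\ \Longrightarrow\ \langle a,b\rangle\le0,\tag{5.1}$$
and it receives the solution $(x,y)$ of
$$y=Mx+q,\qquad Ax+By=c.\tag{5.2}$$
Its choices and its output $\hat x$ may be arbitrary deterministic functions of the previous answers.

Condition (5.1) says exactly that (5.2) is nonsingular for every positive definite $M$. The model includes evaluations and resolvents of $F$. By Lemma 2.1(b), it includes Newton steps for $\Phi_{FB}$ and $\Phi_{NR}$. It also includes Newton steps for the reduced mapping $\hat\Phi_{FB}$ of [3], which imposes $x=0$ or $y=0$ on selected blocks, and for any other complementarity operator whose linearizations satisfy (5.1). It does not include products with $M^T$.

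**Theorem 5.1.** *Suppose that every block has dimension at least $4(N+1)$. For every deterministic method that uses at most $N$ solves, there is a problem in $\mathcal P$ whose solution $x^*$ satisfies*
$$\|\hat x-x^*\|>2^{-11p\,(2^{(N+1)/p}-1)} .$$
*If $N+1\ge p$, the problem can be chosen so that, in every block, both $x^*$ and $F(x^*)$ are nonzero boundary points of the cone.*

In the latter case the solution is strictly complementary, and the index sets defining $\hat\Phi_{FB}$ may be given to the method in advance.

The construction lets each solve roughly square the relative uncertainty in one block. The uncertainty left in that block then becomes the scale of the next block. We first treat the scalar equation that governs one block. Put $\kappa=1/10$.

**Lemma 5.1.** *Numbers $\tau_1,\dots,\tau_n\in[-1,1]$ are revealed one at a time. Define*
$$\pi_k(t)=\prod_{i=1}^k\kappa(t-\tau_i),\qquad f_k(t)=t\Big(\sum_{i=1}^k\pi_{i-1}(t)^2\Big)^{1/2}-\sum_{i=1}^ka_i\pi_{i-1}(t),$$
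*where $\pi_0=1$. One can choose $a_k\in\{\pm2^{-k}\}$ as soon as $\tau_k$ is revealed, so that every zero $t\in[-1,1]$ of $f_n$ satisfies*
$$|\pi_n(t)|\ge2^{\,n-7(2^n-1)}.$$

**Proof.** Choose the sign of $a_k$ so that $|f_k(\tau_k)|\ge2^{-k}|\pi_{k-1}(\tau_k)|$. Since $\pi_i(\tau_k)=0$ for $i\ge k$, we have $f_n(\tau_k)=f_k(\tau_k)$.

On $[-1,1]$ we have $\sum_i|\pi_i|\le5/4$ and $\sum_i|\pi_i'|\le\kappa/(1-2\kappa)^2=5/32$. Hence $|f_n'|\le2$. If $f_n(t)=0$, then
$$|\pi_{k-1}(t)|\le|\pi_{k-1}(\tau_k)|+|t-\tau_k|\le2^k|f_n(\tau_k)|+|t-\tau_k|\le3\cdot2^k|t-\tau_k| .$$
Therefore $|\pi_k(t)|\ge2^{-k-5}\pi_{k-1}(t)^2$, and the bound follows by induction on $k$. □

**Proof of Theorem 5.1.** Pad the method to exactly $N$ solves and append the solve $x=\hat x$. There are now $n=N+1$ solves.

*Step 1: change of variables.* Put $\xi=x-y$ and $\eta=x+y$. Taking $a=b$ in (5.1) shows that $A+B$ is nonsingular. The second equation of the $k$th solve can thus be written as
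$$\eta=P_k\xi+b_k .$$
Here $\|P_k\|\le1$, by (5.1) and the identity $\|a+b\|^2-\|a-b\|^2=4\langle a,b\rangle$.

We construct the graph of $F$ in the form $\xi=S(\eta)=S(0)+T\eta$, with $\|T\|\le1/5$ and $\|S(0)\|\le1/5$. It corresponds to
$$M=(I+T)^{-1}(I-T),\qquad q=-(I+T)^{-1}S(0),$$
which is a problem in $\mathcal P$. Its solution is given by $\eta^*=|\xi^*|$ and $\xi^*=S(|\xi^*|)$. The latter is a fixed point equation for a contraction.

*Step 2: the answers.* Take the balanced partition $n=n_1+\dots+n_p$. Assign the first $n_1$ solves to block 1, the next $n_2$ to block 2, and so on. Let $j(k)$ be the block of solve $k$, and let $i(k)$ be its position among the solves of that block. Let $e_j\in\mathbb R^m$ equal $(1;0)$ in block $j$ and zero elsewhere.

Start with $S_0=0$ and the constant function $\ell_0=1$. When $(P_k,b_k)$ is presented, choose a unit vector $v_k$, supported in block $j(k)$, that is orthogonal to
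$$e_{j(k)},\quad b_k,\quad v_i,\ P_kv_i,\ \eta^i\ \ (i<k),\quad P_ke_{j(i)}\ \ (i\le k).\tag{5.3}$$
Here $(\xi^i,\eta^i)$ are the previous answers. The list has at most $4k-1$ members, so $v_k$ exists. Put $\tau_k=\langle v_k,P_kv_k\rangle\in[-1,1]$. Take $\alpha_k=\pm2^{-i(k)}$, with the sign specified in Step 4, and define the affine maps
$$S_k(\eta)=S_{k-1}(\eta)+\kappa\,\ell_{k-1}(\eta)\,(v_k+\alpha_ke_{j(k)}),\qquad \ell_k(\eta)=\langle v_k,\eta\rangle-\kappa\tau_k\ell_{k-1}(\eta).\tag{5.4}$$

The $v_i$ are orthonormal, so the linear part of $(\ell_0,\dots,\ell_{k-1})$ has norm at most $1/(1-\kappa)$. Its value at zero has the same bound. The numbers $\alpha_i^2$ sum to at most $1/3$ in each block, so the matrix with columns $v_i+\alpha_ie_{j(i)}$ has norm at most $\sqrt{4/3}$. Thus the linear part of $S_k$ and the vector $S_k(0)$ have norm at most $\frac19\sqrt{4/3}<\frac15$.

Answer solve $k$ with the unique solution $(\xi^k,\eta^k)$ of $\xi=S_k(\eta)$, $\eta=P_k\xi+b_k$.

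*Step 3: consistency.* By (5.3) and (5.4),
$$\langle v_k,\eta^k\rangle=\langle v_k,P_kS_k(\eta^k)\rangle=\kappa\tau_k\ell_{k-1}(\eta^k).$$
Hence $\ell_k(\eta^k)=0$. All later $v_i$ are orthogonal to $\eta^k$, so $\ell_i(\eta^k)=0$ for every $i\ge k$. It follows that $S_i(\eta^k)=\xi^k$ for every $i\ge k$. All answers are therefore correct for the final problem $S=S_n$.

*Step 4: the solution.* Put $\ell_k^*=\ell_k(\eta^*)$. Fix a block $j$ with $n_j\ge1$, and let $k_0=n_1+\dots+n_{j-1}$.

The first $j-1$ block components of $S$ depend only on the first $j-1$ blocks of $\eta$, and they do not change after solve $k_0$. These blocks of the solution, and hence $\ell^*_{k_0}$, are therefore determined before solve $k_0+1$. Assume inductively that $\ell_{k_0}^*\ne0$, which holds for $k_0=0$. Apply Lemma 5.1 to $\tau_{k_0+1},\dots,\tau_{k_0+n_j}$, and put $\alpha_{k_0+i}=a_i\operatorname{sgn}\ell_{k_0}^*$.

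Block $j$ of $\xi^*$ is $(\xi_0;\bar\xi)$, where
$$\xi_0=\kappa\sum_{j(k)=j}\alpha_k\ell_{k-1}^*,\qquad(0;\bar\xi)=\kappa\sum_{j(k)=j}\ell_{k-1}^*v_k\ne0 .$$
By the Cauchy–Schwarz inequality, $t=\xi_0/\|\bar\xi\|$ satisfies $|t|\le1/\sqrt3$. The two spectral values thus have opposite signs, so $x^*$ and $F(x^*)$ are nonzero boundary points in this block.

By (3.3), block $j$ of $\eta^*$ is $(\|\bar\xi\|;t\bar\xi)$. Now (5.4) gives $\ell_k^*=\kappa(t-\tau_k)\ell_{k-1}^*$ whenever $j(k)=j$, that is,
$$\ell_{k_0+i}^*=\ell_{k_0}^*\,\pi_i(t),\qquad 0\le i\le n_j .$$
Substituting this into $t\|\bar\xi\|=\xi_0$ gives $f_{n_j}(t)=0$. By Lemma 5.1,
$$|\ell_{k_0+n_j}^*|\ge2^{\,n_j-7(2^{n_j}-1)}\,|\ell_{k_0}^*|>0 ,\tag{5.5}$$
which continues the induction.

*Step 5: the error.* The last solve has $P_n=-I$ and $b_n=2\hat x$. So $\tau_n=-1$ and $v_n\perp\hat x$, and
$$2\langle v_n,x^*-\hat x\rangle=\langle v_n,\xi^*+\eta^*\rangle=\kappa\ell_{n-1}^*+\langle v_n,\eta^*\rangle=\ell_n^* .$$
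Multiplying the inequalities (5.5) and using (2.2), we get $\|\hat x-x^*\|\ge2^{-\frac{21}2p(2^{n/p}-1)}$. □

Let $N^*(\varepsilon)$ be the least number of solves with which a deterministic method guarantees $\|\hat x-x^*\|\le\varepsilon$ on $\mathcal P$.

**Corollary 5.1.** *If every block has dimension at least $4\Lambda_p(D)$, then*
$$\lfloor\Lambda_p(D/11)\rfloor\le N^*(\varepsilon)\le\Lambda_p(D)+C\min\{p,D\}.$$
*Consequently $N^*(\varepsilon)=\Lambda_p(D)+O(p)$ and $N^*(\varepsilon)+1=\Theta(\Lambda_p(D))$. All constants are absolute.*

**Proof.** If $N+1\le\Lambda_p(D/11)$, Theorem 5.1 applies and gives an error larger than $\varepsilon$. This proves the lower bound.

For the upper bound, one solve gives $z^0=(0,q)$, which is $\beta$-regular with an absolute $\beta$ by Proposition 3.1. Run Algorithm 4.2 with $\rho=3$, $\gamma=1/4$ and $\sigma=\beta^{-4}$. By (4.5), no gradient step occurs. Each Newton point costs one solve. The line search costs none, since it runs along a segment in the graph of $F$, where $\theta=\psi$. Now apply Theorem 4.1 with $\hat p=p$ and $r=2p$.

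The last statements follow from (2.1). □

Some condition on the dimensions is necessary, because $m+1$ evaluations of $F$ determine the problem.

## 6. A worst-case example for the Fischer–Burmeister method

We now show that the larger constant $r+\iota$ for Algorithm 4.1 is attained. No condition on the dimensions is needed here.

**Example 6.1.** Fix $\iota\in\{0,1\}$. Put $\nu=r+\iota$ and $X=\mathbb R^\iota\times\mathcal K$, and let $-g(x)$ be the cone component of $x$.

Choose orthogonal vectors $c_1,\dots,c_\nu$ as follows. If $\iota=1$, let $c_1$ be the unit vector of the free variable. Each block of dimension one contributes its unit vector. Every other block contributes a pair $\frac12(1;\pm v)$ with $\|v\|=1$. Let $Gc_i=c_{i+1}$ for $i<\nu$, and let $G$ vanish on $c_\nu$ and on the orthogonal complement of the $c_i$. Then $\|G\|\le\sqrt2$.

Let $\chi(t)=-t^2/8$ for $|t|\le1$, continued affinely as a $C^1$ function. For positive numbers $s_i$, define
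$$x^*=\sum_is_ic_i,\qquad F(x)=(I-\tfrac14G)(x-x^*)+\iota\,\chi(\langle c_1,x-x^*\rangle)\,c_1 .$$
Then $\|JF-I\|\le\sqrt3/4$, and $(x^*,0)$ is a strictly complementary KKT pair. By Proposition 3.1, (A1)–(A3) hold everywhere with an absolute constant $\beta$. Start at $x^0=0$, with $\lambda^0$ equal to the cone component of $F(0)$.

**Theorem 6.1.** *There is a constant $C\ge1$, depending only on $\sigma$ and $\rho$, with the following property. For every $\mathcal K$, $\iota$ and $\varepsilon$, the numbers $s_i$ in Example 6.1 can be chosen so that $z^0$ is $\beta$-regular and Algorithm 4.1 satisfies*
$$\|x^k-x^*\|>\varepsilon\qquad\text{for all }k<\lfloor\Lambda_{r+\iota}(D/C)\rfloor .$$
*For $\iota=0$ this problem belongs to $\mathcal P$.*

**Proof.** Choose $s_1\le1/4$ with $\sigma\beta^\rho(2s_1)^{\rho-2}\le1$. Put $\Gamma=10/s_1$, $C=\frac32\log_2\Gamma$ and $n=\lfloor\Lambda_\nu(D/C)\rfloor$. Take the balanced partition $n=n_1+\dots+n_\nu$, and put $\bar n_i=\max\{n_i,1\}$. We will choose the other $s_i$ so that
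$$\Gamma^{-2^{\bar n_i-1}}s_i<s_{i+1}<2\,\Gamma^{-2^{\bar n_i-1}}s_i .\tag{6.1}$$
Then $\|F(0)\|\le1$. Only the first coordinate contributes to the initial residual, so $R_0\le2s_1$. Hence $z^0$ is $\beta$-regular, and by (4.5) only Newton directions are used.

*The scalar recursion.* On the span of the $c_i$, write $x_i,\lambda_i$ for the coordinates, and put $e_i=s_i-x_i$ and $e_0=0$. A superscript $+$ denotes the full Newton point. As long as no cone pair $(x_i,\lambda_i)$ vanishes, $\phi_{FB}$ is differentiable at the iterate. It acts coordinatewise on this span, so the Newton point stays in the span.

For each cone coordinate, the linear equation
$$v_i:=x_i-\lambda_i=s_i-\tfrac14e_{i-1}\tag{6.2}$$
holds at $z^0$, and hence at all iterates and Newton points. By Euler's identity, the FB Newton equation is
$$ax_i^++b\lambda_i^+=0,\qquad a=1-\frac{x_i}w,\quad b=1-\frac{\lambda_i}w,\quad w=\sqrt{x_i^2+\lambda_i^2}.\tag{6.3}$$
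For the free coordinate, if there is one, $e_1^+=e_1^2/(8+2e_1)$.

The first $i$ coordinates of this recursion depend only on $s_1,\dots,s_i$ and on the step sizes. Over all finite sequences of step sizes from $\{1,\frac12,\frac14,\dots\}$, the error $e_i$ takes only countably many values. Choose each $s_{i+1}$ in (6.1), in turn, so that $4s_{i+1}$ is not one of them. Then no $v_i$ vanishes at an iterate, and the recursion remains valid throughout.

*One coordinate.* Let $k_i\le\infty$ be the first iteration at which $v_i>0$, with $k_1=0$. We prove by induction on $i$ that $0\le e_i^+\le e_i$ at every iteration, and that
$$e_i^k\ge\Gamma^{1-2^l}s_i\qquad\text{whenever }k\le k_i+l,\quad l=0,1,2,\dots\tag{6.4}$$
For the free coordinate this follows from $e_1^2/10\le e_1^+\le e_1$.

For a cone coordinate, the induction hypothesis and (6.2) give $v_i\le v_i^+\le s_i$. Before iteration $k_i$ we have $x_i=0<\lambda_i$, and (6.3) keeps $x_i=0$. At iteration $k_i$ we have $x_i=0>\lambda_i$.

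Suppose now that $x_i\ge0>\lambda_i$, and put $\omega=-\lambda_i/v_i\in(0,1]$. Then $a,b>0$ and $ax_i+b\lambda_i=\phi_{FB}(x_i,\lambda_i)<0$. Hence
$$x_i<\frac{b\,v_i}{a+b}\le\frac{b\,v_i^+}{a+b}=x_i^+<s_i,\qquad\lambda_i^+<0 .$$
Whatever the step size, the next iterate again satisfies $x_i\ge0>\lambda_i$, and it lies in the half-plane $ax_i+b\lambda_i\le0$. Its ratio $\omega'$ therefore satisfies
$$\omega'\ge\frac a{a+b}\ge\frac{\lambda_i^2}{3w(w+x_i)}\ge\frac{\omega^2}6\ge\frac{\omega^2}\Gamma ,$$
where we used $a+b\le3$ and $x_i\le w\le v_i$. At iteration $k_i$ we have $\omega=1$. Since $e_i=s_i-(1-\omega)v_i\ge\omega s_i$, (6.4) follows.

*All coordinates.* By (6.1) and (6.4), $e_i^k>4s_{i+1}$ for $k\le k_i+\bar n_i-1$. By (6.2), this means that $k_{i+1}\ge k_i+\bar n_i$.

If $n=0$ there is nothing more to prove. Otherwise let $j$ be the last index with $n_j\ge1$. Every $k<n$ satisfies $k\le k_j+n_j-1$. Using (6.4), (6.1) and (2.2), we obtain
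$$e_j^k\ge\Gamma s_1\,\Gamma^{-\sum_{i\le j}2^{n_i-1}}\ge10\,\Gamma^{-\frac32\nu(2^{n/\nu}-1)}\ge10\,\varepsilon .$$
Since $\|c_j\|\ge1/\sqrt2$, it follows that $\|x^k-x^*\|>\varepsilon$. □

With unit steps, the ratio $\omega$ runs through $1,\ 1/3,\ 0.068,\ 0.0025,\dots$ in every coordinate. The method thus goes through the start of quadratic convergence $r+\iota$ times in succession. By (2.1), Theorems 4.1 and 6.1 agree up to an additive term $O(r)$.

## 7. Conclusions

Under bounded regularity constants, the FB Newton method of Sun and Zhang needs $\Lambda_{r+\iota}(D)+O(r)$ iterations in the worst case, with no assumption of strict complementarity. Its worst-case error over the class therefore has order of convergence $2^{1/(r+\iota)}$.

For affine problems over $p$ sufficiently large second-order cones, half of the leading term $2p\log_2\log_2(1/\varepsilon)$ is due to the FB operator, and Algorithm 4.2 removes it. No deterministic method in the model of Section 5 can remove the other half, even if it knows the index sets of $\hat\Phi_{FB}$.

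The hard matrices in Theorem 5.1 are in general nonsymmetric. We have not determined the optimal constant for convex quadratic programs, for randomized methods, or for methods that also use $M^T$.
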